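# A Parity Law for Coherent Equilibria in Multi-Player Quantum Games

Claude

*Autonomous unpublished manuscript*

**Benjamin and Hayden found that maximally entangled games with $N\ge3$ players and two actions each can have *coherent* equilibria: unitary profiles that resist deviation by any quantum operation. We ask which of these survive when the payoffs are not finely tuned. For almost every payoff table, we show that they are of three explicit kinds, each of which makes some parity of the outcome certain. For odd $N$ only one kind remains, and it reproduces a mixed equilibrium of a classical game with four actions per player. For even $N$ the other two kinds also occur, on open sets of tables. With independent standard Gaussian payoffs, a strict coherent equilibrium exists with probability at most $2^{-N}$ for odd $N$, but with probability tending to one along even $N$.**

The payoffs of a game are never known exactly, so game theorists ask which phenomena occur for typical payoffs. In quantum games this question has a particular force, because entangled players share control of a single phase. Each must be content with its value, and so $N$ conditions fall on one variable. Coherent equilibria were discovered in specially structured games [1], where entanglement was seen to play the part of a contract. Here we determine what form such a contract can take in a typical game.

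We use the protocol of Ref. [1], which extends that of Eisert *et al.* [2]. A referee applies $\hat J=(\hat I+i\sigma_x^{\otimes N})/\sqrt2$ to $|0\cdots0\rangle$ and hands out the qubits. Each player applies any trace-preserving, completely positive map. The referee then applies $\hat J^\dagger$ and measures. We write the outcome as $s\in\{\pm1\}^N$, with $+1$ for the bit 0, and put $s_T=\prod_{j\in T}s_j$ and $\chi(s)=s_1\cdots s_N$. If the outcome has distribution $p$, player $j$ expects $\sum_s h_j(s)p(s)$.

A Nash equilibrium is *coherent* if all its strategies are unitary. It is *strict* if every deviation to a different map lowers the deviator's payoff. We call the table $h$ *generic* if its $N2^N$ entries are algebraically independent over $\mathbb Q$. Almost every table is generic.

For two players, Landsburg classified the equilibria of generic games using quaternions [3]. For three, Ahmed *et al.* gave an octonionic formula for $p$ [4]. The work we know on larger $N$ treats particular tables, or restricts the strategies [5–7]. The closest concerns the Minority Game, where quantization helps for even $N$ and not for odd $N$ [1,5,6]. Those equilibria are not strict [6], and the analysis relies on the symmetry $h_j(s)=h_j(-s)$, which makes $\hat J^\dagger$ irrelevant. We assume no symmetry.

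Our classical benchmark builds on an observation of van Enk and Pike [8]. In the *switch game*, each player submits a sign $s_j$ and may also press a switch. The outcome is $s$ if an even number of switches are pressed, and $-s$ otherwise. Players randomize independently. This is the quantum game restricted to the four Pauli moves.

> **(A)** Let $N\ge3$ and let the table be generic. The distribution $p$ of any coherent equilibrium is of at least one of these kinds:
>
> (a) $p$ is the distribution of a mixed Nash equilibrium of the switch game;
>
> (b) $N$ is even and $p(s)=2^{-N}(1\pm\chi(s))(1+\sin(\theta\cdot s))$ for some $\theta\in\mathbb R^N$;
>
> (c) $N$ is even and $p(s)\propto(1\pm s_T)(\cosh(\lambda\cdot s)\pm\chi(s))$ for some $\lambda\in\mathbb R^N$, some $T$ of odd size, and some choice of the two signs.
>
> In every case there is a nonempty set $S$ for which the value of $s_S$ is certain.

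The two main examples of Ref. [1] illustrate the first two kinds. In the three-player Dilemma, the move $(\sigma_x+\sigma_z)/\sqrt2$ acts as a coin toss between $\sigma_x$ and $\sigma_z$, which is kind (a). The four-player Minority distribution is kind (b) with $\theta=0$.

We first compute $p$. Up to a global phase, a unitary move is
$$U_j=\begin{pmatrix}v_j(+)& i\,\overline{v_j(-)}\\ i\,v_j(-)&\overline{v_j(+)}\end{pmatrix},\qquad v_j(\pm)=\sqrt{w_j(\pm)}\,e^{i\phi_j(\pm)/2},$$
where $w_j(+)+w_j(-)=1$. Put $V(s)=\prod_jv_j(s_j)$, $w(s)=\prod_jw_j(s_j)$ and $\Phi(s)=\sum_j\phi_j(s_j)$.

If $s$ has $n$ minus signs, its amplitude after the moves is $\psi(s)=[i^nV(s)+i^{N-n+1}\overline{V(-s)}]/\sqrt2$. The gate $\hat J^\dagger$ turns this into
$$\frac{\psi(s)-i\psi(-s)}{\sqrt2}=i^n\big[\operatorname{Re}V(s)+i^N\chi(s)\operatorname{Im}V(-s)\big].\tag{1}$$
Let $\varepsilon=i^N\chi$ for even $N$, and $\varepsilon=0$ for odd $N$. Then
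$$p(s)=w(s)\cos^2\frac{\Phi(s)}2+w(-s)\sin^2\frac{\Phi(-s)}2+2\varepsilon(s)\operatorname{Re}V(s)\operatorname{Im}V(-s).\tag{2}$$

Say that a player *mixes* if both her weights are nonzero, and let $m$ players mix. The last term of (2) is absent if $N$ is odd or $m<N$. On the support $Q$ of $w$ we can write $\Phi(s)=\phi+\sum_k\theta_ks_k$, summed over the mixing players. Only player $k$ controls $\theta_k$, but every player can shift $\phi$. With this notation we can prove (A).

1. *Counting conditions.* A *test vector* for player $j$ is the derivative of $p$, at a best reply, along a smooth two-sided family of her strategies. Her payoff vector $h_j$ is orthogonal to it. Suppose each player $j$ has $r_j$ independent test vectors which, after rescaling, have entries in a field $F$. Then all $N2^N$ payoffs are generated over $F$ by $N2^N-\sum r_j$ of them. Genericity therefore gives
$$\textstyle\sum_jr_j\le\operatorname{trdeg}F,\tag{3}$$
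where the right side is the transcendence degree over $\mathbb Q$. This is an algebraic form of the usual dimension count for generic games [10].

2. *If $N$ is odd or $m<N$, an equilibrium with $\sin\Phi=0$ on $Q$ is of kind (a).* Add a constant $c_j$ to both phases of player $j$, with $\sum c_j=0$. This multiplies $U_j$ on the right by $e^{ic_j\sigma_z/2}$. Together these factors fix the entangled state, so the new profile is an equilibrium with the same $p$.

   Choose the $c_j$ so that, at one point of $Q$, the phases of all but the last player vanish. Since $\Phi\in\pi\mathbb Z$ on $Q$, every phase of nonzero weight now lies in $\pi\mathbb Z$. Then (2) describes a switch-game profile: player $j$ draws $s_j$ from $w_j$, and presses when $\phi_j(s_j)/\pi$ is odd.

   Her four pure actions correspond to $v_j=(1,0),(i,0),(0,1),(0,i)$. After any such deviation (2) still lacks its last term, and gives the switch-game distribution. Hence none is profitable.

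3. *Suppose $m<N$.* Then $Q$ and $-Q$ are disjoint, and $p(s)+p(-s)=w(s)$ on $Q$. Varying $\phi_j(\sigma)$ gives a test vector with entries $\mp\frac12w(s)\sin\Phi(s)$ at $\pm s$, for those $s\in Q$ with $s_j=\sigma$. The vectors for the two values of $\sigma$ have disjoint supports. A mixing player can also vary her weights. This changes $p(s)+p(-s)$, and so gives a further independent vector.

   Let $F$ be generated by $i$, the weights, $e^{i\phi}$ and the $e^{i\theta_k}$. Assume $\sin\Phi\not\equiv0$ on $Q$. If it vanishes identically on no facet of the cube $Q$, then
   $$\textstyle\sum r_j\ge 3m+(N-m)>2m+1\ge\operatorname{trdeg}F.$$
   If it vanishes on a facet $s_j=\sigma$, then $\phi+\sigma\theta_j$ and all the other $\theta_k$ lie in $\frac\pi2\mathbb Z$. In that case
   $$\textstyle\sum r_j\ge2m+(N-m)>m+1\ge\operatorname{trdeg}F.$$
   Both contradict (3), so step 2 applies.

4. *From now on $m=N$.* Write $w_j(\pm)=e^{\pm\lambda_j}/(2\cosh\lambda_j)$, $L=\lambda\cdot s$, $\Theta=\theta\cdot s$ and $\Gamma=\prod_j(2\cosh\lambda_j)^{-1}$. Equation (2) becomes
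$$p/\Gamma=\cosh L+\cos\phi\sinh L\cos\Theta-\sin\phi\cosh L\sin\Theta+\varepsilon(\sin\phi-\sin\Theta).\tag{4}$$
Player $j$ has the *angular* test vectors $\partial_\phi p$ and $\partial_{\theta_j}p$. For odd $N$ we also count $E=\chi\cos\Theta$ as angular, and justify this in step 5. Let $\rho_j$ be the rank of her angular vectors.

   Since $N\ge3$, the mean of $s_js_l$ is $\tanh\lambda_j\tanh\lambda_l$ for $j\ne l$. All angular vectors are orthogonal to $s_js_l$. So $\partial_{\lambda_j}p$ is independent of them whenever some other $\lambda_l$ is nonzero. If $k$ of the $\lambda_l$ are nonzero, this supplies $0$, $N-1$ or $N$ further conditions, according as $k=0$, $k=1$ or $k\ge2$.

   The field $\mathbb Q(e^{\lambda_1},\dots,e^{\lambda_N})$ has transcendence degree at most $k$. Let $d$ be the transcendence degree of $e^{i\phi},e^{i\theta_1},\dots,e^{i\theta_N}$ over it. Then (3) gives
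   $$\textstyle\sum_j\rho_j\le d\le N+1.\tag{5}$$
   Moreover, if $\sum\rho_j=d$ and $k>0$, then $k=N$ and the $e^{\lambda_j}$ are algebraically independent. In that event $L$ never vanishes.

   We will also use the following fact. If $\cos\Theta\equiv0$, then each $\theta_j$ lies in $\frac\pi2\mathbb Z$, the set $T$ of odd multiples has odd size, and $\sin\Theta=\pm s_T$.

5. *For odd $N$, a non-unitary deviation yields $E$.* Let $q_+$ and $q_-$ be the unitaries obtained from $U_j$ by moving all the weight to $+$ or to $-$. By (2), $p$ is affine in the weights of player $j$, so both are best replies. Consider the channel with Kraus operators
$$A_\pm=\tfrac12e^{\pm it\sigma_z}(q_+\pm iq_-),\qquad A_+^\dagger A_++A_-^\dagger A_-=\hat I .$$
Let $w'$ be the product of the other players' weights. Put $a=\sqrt{w'(s)}\cos(\Phi(s)/2)$ and $b=\sqrt{w'(-s)}\sin(\Phi(-s)/2)$. Amplitudes are linear in her operator, so (1) gives
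$$p_t(s)=\frac14\sum_\pm\big(a\pm i^{N+1}s_j\chi(s)\,b\big)^2\Big|_{\theta_j\to\theta_j\pm2t}.$$
At $t=0$ this is the average of the distributions for $q_+$ and $q_-$, so the channel is then a best reply. The terms $a^2+b^2$ contribute an even function of $t$. Also $2ab=\Gamma'(\sin\phi-\sin\Theta)$, where $\Gamma'=\sqrt{w'(s)w'(-s)}$ is a positive constant. The derivative at $t=0$ is therefore $-i^{N+1}\Gamma'E$.

6. *Odd $N$ gives kind (a).* Suppose $E\not\equiv0$. Applying (3) to $E$ alone shows that the $e^{i\theta_j}$ are algebraically independent. By (5), some player $j$ has $\rho_j=1$.

   Put $H(s)=w(s)\sin\Phi(s)$. On the half-cube $s_j=+1$, her two phase derivatives of $p$ are $-H(s)/2$ and $H(-s)/2$. Both must be multiples of $E$ there. Hence
   $$H(s)H(-s)=\Gamma^2(\cos^2\Theta-\cos^2\phi)$$
   is a multiple of $\cos^2\Theta$ there. As $\cos^2\Theta$ is not constant on the half-cube, $\cos\phi=0$. But then $H=\pm w\cos\Theta$, and $\cos\Theta$ never vanishes. So $w$ is a multiple of $\chi$ on the half-cube, which is impossible since $w>0$.

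   Thus $\cos\Theta\equiv0$ and $d\le1$. By (5), the vector $\partial_\phi p=-\Gamma\cos\phi\cosh L\sin\Theta$, which all players share, must vanish. So $\cos\phi=0$, whence $\sin\Phi\equiv0$ and step 2 applies.

7. *For even $N$, $\cos\phi=0$.* Here $\partial_{\theta_j}p=-\Gamma s_jG$, where
$$G=\cos\phi\sinh L\sin\Theta+(\sin\phi\cosh L+\varepsilon)\cos\Theta .$$
The vector $s_jG$ is odd under $s\to-s$, while $\partial_\phi p$ has even part $\Gamma\varepsilon\cos\phi$. Suppose $\cos\phi\ne0$. If $G\not\equiv0$, every $\rho_j$ is 2, contrary to (5). So $G\equiv0$. The coefficients of $\sin\Theta$ and $\cos\Theta$ in $G$ never vanish together. Hence every $e^{i\Theta(s)}$, and therefore every $e^{i\theta_j}$, is algebraic over $\mathbb Q(e^{\lambda_1},\dots,e^{\lambda_N},e^{i\phi})$. Then $d\le1<N\le\sum\rho_j$, again contrary to (5).

8. *Even $N$ gives kind (b) or (c).* With $\eta=\sin\phi=\pm1$ we now have
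$$p=\Gamma(\cosh L+\eta\varepsilon)(1-\eta\sin\Theta),\tag{6}$$
together with $G=\eta(\cosh L+\eta\varepsilon)\cos\Theta$ and $\partial_\phi p=-\eta\Gamma\sinh L\cos\Theta$. If $\lambda=0$, this is kind (b). Let $\lambda\neq0$, and note that now $d\le N$.

   If $G\not\equiv0$, then (5) forces $d=N$ and every $\rho_j=1$. By step 4, neither $L$ nor $\cos\Theta$ ever vanishes. Since $\partial_\phi p$ is proportional to $s_jG$, the ratio $|\sinh L|/(\cosh L+\eta\varepsilon)$ is constant. Yet it is below 1 where $\eta\varepsilon=1$, and above 1 elsewhere.

   So $G\equiv0$, and $\cos\Theta=0$ wherever $\eta\varepsilon=1$. Comparing such points that differ in two coordinates gives $2\theta_j\pm2\theta_l\in\pi\mathbb Z$ for both signs. Hence $d=0$, and step 4 again shows that $L$ never vanishes. Then $G\equiv0$ forces $\cos\Theta\equiv0$, and (6) is of kind (c).

9. *The certain parity.* This is evident for (b) and (c). In steps 3 and 6 the outcome is $s\cos\Phi(s)$ with $s\in Q$, and $\cos\Phi=\pm s_T$ for some set $T$ of mixing players. If $|T|$ is odd, as it is in step 6, take $S=T$. Otherwise add one non-mixing player to $T$. ∎

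Kind (b) is far from anything the switch game can produce. For even $N$ the switch does not affect $\chi$. Independent players who make $\chi$ certain must therefore each fix their own sign, and they reach only one pair $\{s,-s\}$. Kind (b) gives equal probability to $2^{N-2}$ such pairs. Switch-game players would need $N-2$ shared random bits to imitate it, even ignoring their incentives.

Do these equilibria occur without fine tuning? To decide this we need a test against arbitrary deviations. Let $N$ be even, let $P=\{\varepsilon=-1\}$, and let $P'$ be its complement. Write $\mu_j$ and $f_j(\theta)$ for the averages over $P$ of $h_j(s)$ and $h_j(s)\sin(\theta\cdot s)$. Define $\mu_j'$ and $f_j'$ likewise on $P'$. We claim that the profile with $\lambda=0$, $\phi=-\pi/2$ and angles $\theta$ is a strict equilibrium whenever, for every $j$,
$$\partial_jf_j=0,\qquad f_j>0,\qquad \mu_j+f_j>\mu'_j+\sqrt{f_j'^2+(\partial_jf'_j)^2}.\tag{7}$$

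First, any Kraus operator is $q+iq'$, where $q$ and $q'$ are real multiples of $SU(2)$ matrices. For even $N$ the bracket in (1) is real, as in the two-player formula of Ref. [3], so $q$ and $iq'$ do not interfere. Every deviation thus has the outcome distribution of a mixture of unitaries.

Next, as $\theta_j$ varies, $v_j$ traces the unit circle of a real plane $W\subset\mathbb C^2$, and $\mathbb C^2=W\oplus iW$. By (6), the circle in $W$ gives outcomes in $P$ and payoff $\mu_j+f_j$. The circle in $iW$ gives outcomes in $P'$ and payoff $\mu'_j-f'_j$. Since (1) is real-linear in $v_j$, every unitary acts as a mixture of one point from each circle.

Both $f_j$ and $f_j'$ are sinusoids in $\theta_j$. So (7) says that $\pm v_j$ are the only optimal points on the two circles. Every Kraus operator of an optimal channel is then a multiple of $U_j$, which proves the claim.

This test shows that an even number of players can have an advantage which (A) rules out for an odd number.

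> **(B)** For every even $N\ge4$ and every $\gamma>0$, there is a nonempty open set of tables with the following properties. At every outcome, the mean payoff of the players lies in $[-\gamma,1+\gamma]$. A strict coherent equilibrium of kind (b) pays each player at least $1-\gamma$. Every Nash equilibrium of the original game, or of the switch game, has mean payoff at most $\frac12+\gamma$.

Consider the table that pays everyone $1+\delta s_1$ on $P$. On $P'$ it pays $2s_3s_4$ to player 1, $-2s_3s_4$ to player 2, and nothing to the rest.

1. At $\delta=0$ the switch is irrelevant. Let $\nu_k$ be the mean of player $k$'s sign, and put $y=i^N\prod_{k\ne3,4}\nu_k$. Players 1 and 2 expect, respectively,
$$\tfrac12+\nu_3\nu_4+y(1-\tfrac12\nu_3\nu_4),\qquad \tfrac12-\nu_3\nu_4-y(1+\tfrac12\nu_3\nu_4).$$
Either can reverse the sign of $y$, so $y=0$ in every equilibrium. Then $P$ has probability $\frac12$, and the mean payoff is $\frac12$. Limits of equilibria are equilibria, so by compactness the bound $\frac12+\gamma$ holds in a neighborhood of this table. Fix $0<\delta<\gamma$ small enough to stay inside it.

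2. For this table $\mu_j=1$, $\mu_j'=f'_j=0$, and
$$f_j=\delta\Big(\sin\theta_1\prod_{k>1}\cos\theta_k+\cos\theta_1\prod_{k>1}\sin\theta_k\Big).$$
At $\theta=(\pi/2,0,\dots,0)$ conditions (7) hold, and the system $\partial_jf_j=0$ has Jacobian $-\delta$ times the identity. By the implicit function theorem, a solution of (7) persists for all nearby tables. Its outcome always lies in $P$. ∎

Neither of the other kinds can be dropped from (A). Kind (a) occurs whenever all players share a unique favorite outcome. For kind (c), take $h_j=\chi+2s_1$ and $v_k=(\cos\frac{\vartheta_k}2,\sin\frac{\vartheta_k}2)$, except that $v_1(-)$ is multiplied by $i^{N+1}$. By (1), these circles of strategies make $s_1=+1$ certain, while multiplying any one $v_j$ by $i$ makes $s_1=-1$ certain. The two-circle argument therefore applies again, and the second circle is strictly worse.

On the first circles, the mean of $\chi$ is $f=\prod\cos\vartheta_k+\prod\sin\vartheta_k$. At $\vartheta_k=\pi/4$ its gradient vanishes. Its Hessian has diagonal entries $-f<0$ and all other entries $f$, so it is invertible. We obtain a strict equilibrium that persists for nearby tables. It is not of kind (b), since $\chi$ is uncertain. Nor is it of kind (a): its pair correlations are $\frac12$, which in the switch game would force the mean of $\chi$ to be $2^{-N/2}$, only half of $f$. Both exclusions survive small perturbations.

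We have seen that the new equilibria are robust. Are they also common? A large random classical game with two actions per player has a strict equilibrium with probability approaching $1-1/e$ [11]. Quantization splits this limit in two.

> **(C)** Let the $h_j(s)$ be independent standard Gaussians. For odd $N\ge3$, a strict coherent equilibrium exists with probability at most $2^{-N}$. There is a constant $c>0$ such that, as $N\to\infty$ through even values, with probability tending to one there are at least $(cN)^{N/2}$ strict coherent equilibria of kind (b), all with different outcome distributions.

For odd $N$, a mixing player has the alternative best reply $q_+$, so nobody mixes in a strict equilibrium. The table is almost surely generic, so steps 2 and 3 of (A) turn this equilibrium into a pure equilibrium of the switch game. Its outcome must be, for each player, the best of the four she can reach. This has probability $4^{-N}$ for each of the $2^N$ outcomes.

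For even $N$ we count solutions of (7). First moments of this sort were computed for classical games by McLennan [12]. The second-moment method, with distant and nearby pairs treated separately, follows work on random polynomial systems by Wschebor and Subag [13].

We use the Kac–Rice formula [14] in the following form. Let $g:B\to\mathbb R^n$ be a smooth Gaussian field on an open set $B\subset\mathbb R^n$, such that each $g(x)$ has a density $\varrho_x$. Let $\xi$ be a continuous field jointly Gaussian with $g$, and let $O$ be open. The expected number of nondegenerate zeros of $g$ with $\xi(x)\in O$ is
$$\int_B\varrho_x(0)\,\mathbb E\big[\,|\det Dg(x)|\,\mathbf 1_{\xi(x)\in O}\ \big|\ g(x)=0\big]\,dx .$$
Below, $c$ and $C$ denote positive absolute constants, and $N$ is large.

1. *Covariances.* Put $X_j=2^{N/2}f_j$, $Y_j=2^{N/2}f'_j$ and $b_j=2^{N/2}|\mu_j-\mu_j'|$. These are all independent, because $\sin(\theta\cdot s)$ is odd and $P=-P$. As $\mathbb Eb_j^2=4$, we have $\sum b_j^2\le5N$ with probability tending to one. Fix such $b_j$. All estimates will be uniform in them.

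   The covariance of $X_j(\theta)$ and $X_j(\theta')$ is $\kappa(\theta-\theta')-\kappa(\theta+\theta')$, where $\kappa(x)=\prod\cos x_k-\prod\sin x_k$. For $Y_j$ the sign inside $\kappa$ is reversed. On the box $B=(\pi/12,\pi/6)^N$, both covariances equal
   $$K=\prod_k\cos(\theta_k-\theta'_k)$$
   plus three products whose factors are at most $\sqrt3/2$ in size. This remainder is $O(e^{-cN})$, as are its derivatives of order at most six along unit vectors.

2. *The count.* Let $g=(\partial_jX_j)_j$. The diagonal entries of $Dg$ are $-X_j$. Let $\xi(\theta)$ list the $N(N+3)$ quantities $X_j$, $g_j$, $\partial_kg_j$ $(k\ne j)$, $Y_j$ and $\partial_jY_j$. Under the kernel $K$ they would be independent standard Gaussians. Let $Z$ count the nondegenerate zeros of $g$ in $B$ at which $|\xi|<N^2$ and, for all $j$,
$$b_j+1<X_j<b_j+2,\qquad Y_j^2+(\partial_jY_j)^2<1.\tag{8}$$
Each such zero satisfies (7). By step 1, the density of $\xi$ on $|\xi|<N^2$ is uniformly $1+o(1)$ times the standard one. Hence $\mathbb EZ=(1+o(1))|B|\,\mathcal I$, where $\mathcal I$ is the Kac–Rice integrand for standard $\xi$.

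3. *The mean is large.* For standard $\xi$, (8) has probability at least $\prod_jce^{-b_j^2}$, which is at least $e^{-CN}$. Fix the diagonal of $Dg$, whose entries then exceed 1 in size. Write $|\det Dg|$ as the product of the distances of each row from the span of the earlier rows.

   For $k<N$, project row $k$ onto an $(N-k)$-dimensional space orthogonal to the earlier rows and to the $k$th coordinate axis. This shows that its conditional expected distance is at least $c\sqrt{N-k}$. The last distance is the modulus of a Gaussian with second moment at least 1, so its expectation is at least $c$.

   By Cauchy–Schwarz and $\mathbb E(\det Dg)^2\le N^N$, the excluded region $|\xi|\ge N^2$ contributes at most $N^{N/2}e^{-cN^4}$. Therefore $\mathbb EZ\ge(cN)^{N/2}$.

4. *Distant pairs.* We compute $\mathbb EZ(Z-1)$ by applying Kac–Rice to $(g(\theta),g(\theta'))$. Write $\theta'-\theta=ru$ with $|u|=1$. If $r\ge N^{1/4}$, the bound $\cos x\le e^{-x^2/2}$ shows that all covariances between $\xi(\theta)$ and $\xi(\theta')$ are $O(e^{-\sqrt N/2})$. Their joint density on the region counted is again $1+o(1)$ times the standard one. These pairs contribute at most $(1+o(1))(\mathbb EZ)^2$.

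5. *Nearby pairs.* Let $\tau=\min(1,r)$. Under the kernel $K$, the field $g_j$ also has covariance $K$. The two variables $g_j(\theta)$ and $(g_j(\theta')-g_j(\theta))/\tau$ then have a bounded covariance matrix, with determinant $(1-K^2)/\tau^2\ge\frac12$. By the mean value theorem, the remainder in step 1 alters its entries by $O(e^{-cN})$. So $(g(\theta),g(\theta'))$ has density at most $(C/\tau)^N$ at zero.

   Now condition on both values being zero. The rows of each Jacobian remain independent and centered, and no variance increases. Along unit vectors, first derivatives of $g_j$ have variance at most 2, and second derivatives at most 4. (Under $K$ the bounds are 1 and 3.) Since $g_j$ vanishes at both points, Taylor's formula also bounds the variance of $\partial_ug_j(\theta)$ by $r^2$.

   Hadamard's inequality, in an orthonormal basis containing $u$ and with that column divided by $\tau$, gives
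   $$\mathbb E(\det Dg(\theta))^2\le\tau^2(2N)^N.$$
   Without rescaling it gives $\mathbb E(\det Dg(\theta'))^2\le(2N)^N$. The unit ball has volume at most $(C/\sqrt N)^N$. By Cauchy–Schwarz, nearby pairs therefore contribute at most
   $$(CN)^N\int_{|x|<N^{1/4}}\min(1,|x|)^{1-N}dx\ \le\ e^{O(N)}N^{3N/4}=o\big((\mathbb EZ)^2\big).$$

6. *Concentration.* It follows that $\operatorname{Var}Z=o((\mathbb EZ)^2)$, so $Z\ge\frac12\mathbb EZ$ with probability tending to one. The determinant bound of step 5 holds equally for $(X_j(\theta),X_j(\theta'))$, for any distinct points of $B$. Hence $\sin(\theta\cdot s)$ and $\sin(\theta'\cdot s)$ differ on $P$, and so do the outcome distributions. ∎

In summary, the contrast between three and four players seen in Ref. [1] extends well beyond the Minority Game. For generic payoffs, a coherent equilibrium always guarantees a parity of the outcome. An odd number of players could obtain the same result with private coins and a switch. An even number can sustain strict equilibria that those means cannot reproduce, and in large Gaussian games they almost always can. Our comparison is with classical players who randomize independently, and we claim no advantage over a freely designed classical mediator [8,9]. We have not classified equilibria in non-unitary strategies, nor treated partial entanglement.

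---

[1] S. C. Benjamin and P. M. Hayden, Phys. Rev. A **64**, 030301(R) (2001); quant-ph/0007038.

[2] J. Eisert, M. Wilkens and M. Lewenstein, Phys. Rev. Lett. **83**, 3077 (1999).

[3] S. E. Landsburg, *Nash equilibria in quantum games*, arXiv:1110.1351.

[4] A. Ahmed, S. Bleiler and F. S. Khan, *Three player, two strategy, maximally entangled quantum games*, arXiv:0808.1391.

[5] Q. Chen, Y. Wang, J.-T. Liu and K.-L. Wang, Phys. Lett. A **327**, 98 (2004).

[6] A. P. Flitney and L. C. L. Hollenberg, *Multiplayer quantum Minority game with decoherence*, quant-ph/0510108.

[7] A. P. Flitney and L. C. L. Hollenberg, *Nash equilibria in quantum games with generalized two-parameter strategies*, quant-ph/0610084; J. M. Chappell, A. Iqbal and D. Abbott, *N-player quantum games in an EPR setting*, arXiv:1202.5111.

[8] S. J. van Enk and R. Pike, *Classical rules in quantum games*, quant-ph/0203133. Their classical description of the two-player move $Q$ is our switch.

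[9] M. Markiewicz, A. Kosowski, T. Tylec, J. Pykacz and C. Gavoille, *Static quantum games revisited*, arXiv:1001.2257.

[10] Compare J. C. Harsanyi, Int. J. Game Theory **2**, 235 (1973).

[11] Y. Rinott and M. Scarsini, Games Econ. Behav. **33**, 274 (2000).

[12] A. McLennan, Econometrica **73**, 141 (2005).

[13] M. Wschebor, J. Complexity **21**, 773 (2005); E. Subag, *Concentration for the zero set of large random polynomial systems*, arXiv:2303.11924.

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6. The version with the indicator of an open set follows from that with continuous weights by monotone convergence.
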